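\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Split}{\operatorname{Split}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\title{The optimal complexity of splitting algorithms\\
for monotone Lipschitz-type equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equilibrium problems on closed convex sets of diameter at most $D$.
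The bifunction is a sum of two components, each convex and $M$-Lipschitz in its
second variable. A splitting algorithm may solve strongly convex programs for
either component, but not for the sum. Suppose that the sum is monotone and
satisfies a Lipschitz-type condition with constant $L$. We prove that, for small
$\eps$ and unrestricted dimension, the worst-case number of programs needed to
reduce the dual gap to $\eps$ has exact order $M\sqrt L\,D^2\eps^{-3/2}$.
Without splitting, $O(\eps^{-1})$ programs suffice. The upper bound is
deterministic. The lower bound holds for randomized algorithms, even when both
components are smooth and monotone. For randomized algorithms and $L\ge M/D$,
the same order is optimal for mixed variational inequalities given by two convex
functions and an $L$-Lipschitz mapping, when only the whole operator is assumed
monotone.
\end{abstract}

\section{Introduction}

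Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\HH$,
and $f:C\times C\to\R$ vanishes on the diagonal and is convex in its second
variable. We are concerned with the equilibrium problem
\begin{equation}\tag{$EP$}
\text{find } x\in C \text{ such that } f(x,y)\ge0 \text{ for all } y\in C .
\end{equation}
It goes back to Nikaid\^o and Isoda \cite{NI} and to Fan \cite{Fan}, and it
contains convex minimization, variational inequalities and Nash games
(see \cite{BCPP,BO}).

The basic step of many methods for $(EP)$ is to minimize
$\lambda f(x,\cdot)+\frac12\|\cdot-w\|^2$ over $C$. The extragradient method
\cite{QMH} solves two such programs per iteration. If $f$ is monotone and
satisfies the Lipschitz-type condition of Mastroeni \cite{Mas}, the argument of
Nemirovski \cite{Nem} shows that $O(\eps^{-1})$ iterations give accuracy $\eps$.

When $f=f_1+f_2$, the programs for $f_1$ and $f_2$ may be much cheaper than the
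program for $f$. Splitting algorithms that use only the former were proposed in
\cite{AH,HV} under Lipschitz-type or H\"older conditions. Muu and Le \cite{ML}
dispensed with these conditions and added a fixed point constraint. In their
work, which is our starting point, all monotonicity assumptions concern the sum
and none concerns the components. Their stepsizes are those of a subgradient
method, and they give no rate. For monotone problems the averaged subgradient
method needs $O(\eps^{-2})$ steps \cite{NY}. Since splitting is meant to save
work, one would like to know how many component programs are really needed, and
in particular whether the order $\eps^{-1}$ can be kept.

For minimizing a sum of two Lipschitz convex functions it can, and Woodworth and
Srebro \cite{WS} showed that this order is optimal. It can also be kept when each
component is monotone and of Lipschitz type (see Section~\ref{sec:appl}).
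Splitting methods for nonmonotone operators, such as those of \cite{ADT,DP},
rely on monotonicity moduli assigned to the individual operators. When the
assumptions concern the sum, we know of no earlier upper bound better than
$\eps^{-2}$ and of no lower bound better than $\eps^{-1}$.

In this paper we show that the answer is $\eps^{-3/2}$. Let $C$ have diameter at
most $D$, let each $f_i(x,\cdot)$ be convex and $M$-Lipschitz, and let
$\eps\le\min\{LD^2,M^2/L\}/600$. Accuracy is measured by the dual gap. The main
results are the following.

\begin{itemize}
\item If $f$ is monotone and of Lipschitz type with constant $L$, a deterministic
splitting algorithm needs $O(M\sqrt L\,D^2\eps^{-3/2})$ component programs
(Theorem~\ref{thm:det}).

\item For $L\ge M/D$, a randomized algorithm attains the same bound for mixed
variational inequalities with two convex functions and an $L$-Lipschitz mapping
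$B$. The whole operator must be monotone, but $B$ need not be
(Theorem~\ref{thm:rand}).

\item In sufficiently high dimension, no splitting algorithm, deterministic or
randomized, improves either worst-case bound by more than a constant factor. In
the first case this remains true when both components are smooth and monotone
(Theorem~\ref{thm:low}).
\end{itemize}

The lower bound is the principal result. It shows that splitting multiplies the
extragradient bound $LD^2/\eps$ by an unavoidable factor of order
$M/\sqrt{L\eps}$.

Several tools are borrowed. Our inner loop is an accelerated alternating
direction method in the spirit of \cite{Xu}, and it passes two points to the
outer loop as in Lan's sliding technique \cite{Lan}. The randomized algorithm
combines Tseng's step \cite{Tseng} with the debiasing device of Rhee and Glynn
\cite{RG}, versions of which were applied to proximal points in \cite{AKW,ACJJS}.
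Dividing the links of a chain alternately between two functions, and flattening
them near zero to defeat randomized algorithms, are ideas from \cite{AS,WS}. Our
feasible set is a variant of the sequence-form polytope of a game tree \cite{vS}.
The new step is to use this polytope to put a long chain inside each link of a
monotone chain, with Lipschitz constants that do not grow with the number of
links, while keeping convexity, monotonicity and the Lipschitz-type inequality
exactly.

Section~\ref{sec:prel} collects definitions and two lemmas.
Section~\ref{sec:main} formulates the problem, analyzes the algorithms and proves
the lower bound. Section~\ref{sec:appl} treats strongly pseudo-monotone problems,
componentwise assumptions and fixed point constraints. The last section lists
what remains open.

\section{Preliminaries}\label{sec:prel}

\begin{defi}
Let $\mu>0$. A bifunction $f$ on $C$ is called
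\begin{itemize}
\item[(i)] monotone if $f(x,y)+f(y,x)\le0$;
\item[(ii)] $\mu$-strongly monotone if $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$;
\item[(iii)] pseudo-monotone if $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[(iv)] $\mu$-strongly pseudo-monotone if $f(x,y)\ge0$ implies
$f(y,x)\le-\mu\|x-y\|^2$,
\end{itemize}
in each case for all $x,y\in C$.
\end{defi}

We write
\[
f'(x,y):=\lim_{\theta\downarrow0}\theta^{-1}f(x,x+\theta(y-x))\le f(x,y).
\]
As a pointwise limit, $f'(x,\cdot)$ inherits convexity and any Lipschitz constant
from $f(x,\cdot)$. The usual dual gap functions of $(EP)$ and of the associated
variational inequality are
\[
\Gap(x):=\sup_{z\in C}f(z,x),\qquad \gap(x):=\sup_{z\in C}f'(z,x).
\]
We have $0\le\gap\le\Gap$. If $f'$ is monotone, then $\gap$ vanishes at every
solution. If $f$ is monotone and $f(x,y)\ge-\eps$ for all $y\in C$, then
$\Gap(x)\le\eps$. Our lower bound is proved for $\gap$, so for monotone $f$ it
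applies to all three notions of accuracy.

The first lemma is standard.

\begin{lem}\label{lem:sc}
If $\Phi-\frac\rho2\|\cdot\|^2$ is convex and $y$ minimizes $\Phi$ over $C$, then
$\Phi(z)\ge\Phi(y)+\frac\rho2\|z-y\|^2$ for all $z\in C$.
\end{lem}

\begin{lem}[cf.\ \cite{RG}]\label{lem:mlmc}
Let $Y,Y_0,Y_1,\ldots\in\HH$ satisfy $\|Y_j-Y\|\le2^{-j}\varrho$. Let $J$ take the
value $j\ge1$ with probability $2\cdot3^{-j}$, and put
$\tilde Y:=Y_0+\frac12 3^J(Y_J-Y_{J-1})$. Then
\[
\E\tilde Y=Y,\qquad \E\|\tilde Y-Y\|^2\le14\varrho^2,\qquad \E\,2^J=4 .
\]
\end{lem}

\begin{proof}
The series for $\E\tilde Y$ telescopes. Since
$\|Y_j-Y_{j-1}\|\le3\cdot2^{-j}\varrho$, the variance is at most
$\E\|\tilde Y-Y_0\|^2\le\frac92\varrho^2\sum_{j\ge1}(3/4)^j\le14\varrho^2$.
Finally, $\E\,2^J=2\sum_{j\ge1}(2/3)^j=4$.
\end{proof}

\section{Problem formulation, algorithms and their complexity}\label{sec:main}

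\subsection{The problem and its two cases}

Let $f=f_1+f_2$, where $f_i:C\times C\to\R$ and $f_i(x,x)=0$. Given $M,L,D>0$, we
use the following assumptions.
\begin{itemize}
\item[(A1)] The diameter of $C$ is at most $D$, and for every $x\in C$ the
functions $f_1(x,\cdot)$ and $f_2(x,\cdot)$ are convex and $M$-Lipschitz on $C$.
\item[(A2)] For all $x,y,z\in C$,
\[
f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|^2+L\|y-z\|^2 .
\]
\end{itemize}
Assumption (A2) is the Lipschitz-type condition, imposed on the sum. We consider
two classes of problems.

\medskip
{\it 1. Monotone equilibrium problems.} The class $\cE(M,L,D)$ consists of the
problems for which (A1) and (A2) hold and $f$ is monotone.

\medskip
{\it 2. Monotone mixed variational inequalities.} The class $\cV(M,L,D)$ consists
of the problems for which (A1) holds,
\begin{equation}\label{eq:mvi}
f_1(x,y)=\varphi_1(y)-\varphi_1(x),\qquad
f_2(x,y)=\varphi_2(y)-\varphi_2(x)+\langle Bx,y-x\rangle,
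\end{equation}
the mapping $B:C\to\HH$ is $L$-Lipschitz, and $f'$ is monotone. The last condition
says that the operator $B+\partial(\varphi_1+\varphi_2+\iota_C)$ is monotone,
where $\iota_C$ is the indicator function of $C$. Here each component is of
Lipschitz type, but $f$ itself is monotone only if $B$ is.

\medskip
A \emph{splitting algorithm} knows $C$ and the constants, and learns about
$f_1,f_2$ only through \emph{calls}. In a call it chooses $i\in\{1,2\}$, a point
$x\in C$, and a proper, lower semicontinuous, strongly convex function $R$ with
domain in $C$. It receives
\[
y=\argmin_{z\in C}\{f_i(x,z)+R(z)\}
\]
and the germ of $f_i$ at $(x,y)$, hence its value, subgradients and derivatives
there. In the class $\cV$ it also receives $Bx$. Finally it outputs a point of
$C$. All other computations are free, and every choice may depend on earlier
answers and on random numbers.

Proximal steps, Bregman steps and subgradient evaluations are all calls; for the
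last, let $R$ be the indicator function of a point. So the model includes the
algorithm of \cite{ML}. Our own algorithms use only Euclidean proximal steps and,
in the class $\cV$, values of $B$.

The \emph{complexity} of a class is the least number of calls with which some
splitting algorithm outputs, for every problem of the class in every Hilbert
space, a point with $\gap\le\eps$ with probability at least $1/2$.

\subsection{The algorithms and their convergence analysis}

Both algorithms use a procedure that approximately minimizes
\[
\Phi(z):=\lambda f(u,z)+\tfrac12\|z-x\|^2\qquad(z\in C),
\]
where $u,x\in C$ and $\lambda>0$. Put $\rho_1:=1$ and
$\rho_{l+1}:=(\rho_l^2+\rho_l)^{1/2}$. Start from $y_0:=x$, $p_0:=0$, and compute
for $l=1,\dots,K$
\begin{align*}
w_l&:=\argmin_{z\in C}\Big\{\lambda f_1(u,z)-\langle p_{l-1},z\rangle
      +\frac{\rho_l}2\|z-y_{l-1}\|^2\Big\},\\
y_l&:=\argmin_{z\in C}\Big\{\lambda f_2(u,z)+\frac12\|z-x\|^2
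      +\langle p_{l-1},z\rangle+\frac{\rho_l}2\|z-w_l\|^2\Big\},\\
p_l&:=p_{l-1}+\rho_l(y_l-w_l).
\end{align*}
Let $\beta:=(\sum_{l\le K}\rho_l)^{-1}$ and $\bar y:=\beta\sum_{l\le K}\rho_ly_l$.
We write $\Split_K(u,x):=(\bar y,y_K)$. This costs $2K$ calls. Since
$\rho_{l+1}\ge\rho_l+2/5$, we have $\beta\le\min\{1,5/K^2\}$.

\begin{prop}\label{prop:inner}
Assume {\rm(A1)}, put $\delta:=\beta\lambda^2M^2$, and let $y^*$ minimize $\Phi$
over $C$. For all $z\in C$,
\begin{equation}\label{eq:inner}
\Phi(\bar y)-\lambda f(u,z)\le
\frac{1+\beta}2\big(\|z-x\|^2-\|z-y_K\|^2\big)+\frac\delta2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:inner2}
\tfrac12\|\bar y-y^*\|^2\le\Phi(\bar y)-\Phi(y^*)\le\tfrac52\delta,
\qquad \|\bar y-y^*\|\le5\lambda M/K .
\end{equation}
\end{prop}

\begin{proof}
Write $g:=\lambda f_1(u,\cdot)$ and $h:=\Phi-g$. Apply Lemma~\ref{lem:sc} to the
two programs of step $l$ and add the results. This gives
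\begin{multline*}
g(w_l)+h(y_l)-\Phi(z)+\langle p_{l-1},y_l-w_l\rangle+\frac{\rho_l}2\|y_l-w_l\|^2\\
\le\frac{\rho_l}2\|z-y_{l-1}\|^2-\frac{\rho_l+1}2\|z-y_l\|^2 .
\end{multline*}
For any $p\in\HH$, the definition of $p_l$ gives
\[
\rho_l\langle p_{l-1},y_l-w_l\rangle+\frac{\rho_l^2}2\|y_l-w_l\|^2
=\rho_l\langle p,y_l-w_l\rangle+\frac12\|p-p_l\|^2-\frac12\|p-p_{l-1}\|^2 .
\]
Multiply the inequality by $\beta\rho_l$ and sum over $l$. Use convexity and
$\rho_{K+1}^2=1+1/\beta$. With $\bar w:=\beta\sum\rho_lw_l$, we obtain
\[
g(\bar w)+h(\bar y)-\Phi(z)+\langle p,\bar y-\bar w\rangle
\le\frac\beta2\|z-x\|^2-\frac{1+\beta}2\|z-y_K\|^2+\frac\beta2\|p\|^2 .
\]
Choose $p$ with $\|p\|\le\lambda M$ and
$\langle p,\bar y-\bar w\rangle=\lambda M\|\bar y-\bar w\|\ge g(\bar y)-g(\bar w)$.
This proves \eqref{eq:inner}.

By Lemma~\ref{lem:sc},
$\|x-y^*\|^2\le\lambda f(u,x)-\lambda f(u,y^*)\le2\lambda M\|x-y^*\|$. Hence
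\eqref{eq:inner} with $z=y^*$ yields
$\Phi(\bar y)-\Phi(y^*)\le\frac\beta2\|x-y^*\|^2+\frac\delta2\le\frac52\delta$.
The rest of \eqref{eq:inner2} follows from Lemma~\ref{lem:sc} and
$\beta\le5/K^2$.
\end{proof}

\begin{alg}[for the class $\cE$]\label{alg:det}\mbox{}\\
\textbf{Initialization:} Take $x^0\in C$, $\lambda:=1/(4L)$ and integers
$N,K\ge1$.\\
\textbf{Iteration} $k=0,\dots,N-1$: Let $y^k$ be the first component of
$\Split_K(x^k,x^k)$, and put
\[
(w^k,x^{k+1}):=\Split_K(y^k,x^k).
\]
\textbf{Output:} $\bar x:=\frac1N\sum_{k<N}y^k$.
\end{alg}

\begin{prop}\label{prop:step}
Under {\rm(A1)} and {\rm(A2)}, for all $z\in C$,
\begin{equation}\label{eq:step}
-\lambda f(y^k,z)+\frac14\|x^k-y^k\|^2\le
\frac{1+\beta}2\big(\|z-x^k\|^2-\|z-x^{k+1}\|^2\big)+\frac{28\lambda^2M^2}{K^2}.
\end{equation}
\end{prop}

\begin{proof}
We omit the index $k$. Let $\Phi$ and $y^*$ correspond to $u=x$. By
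Lemma~\ref{lem:sc} and \eqref{eq:inner2},
\[
\Phi(w)\ge\Phi(y^*)+\tfrac14\|w-y\|^2-\tfrac12\|y-y^*\|^2
\ge\Phi(y)+\tfrac14\|w-y\|^2-5\delta .
\]
Since $\lambda L=1/4$, assumption (A2) now gives
\begin{align*}
\lambda f(y,w)+\tfrac12\|w-x\|^2
&\ge\Phi(w)-\lambda f(x,y)-\tfrac14\|x-y\|^2-\tfrac14\|y-w\|^2\\
&\ge\tfrac14\|x-y\|^2-5\delta .
\end{align*}
Combine this with \eqref{eq:inner} for $u=y$, and note that
$\frac{11}2\delta\le28\lambda^2M^2/K^2$.
\end{proof}

\begin{thm}\label{thm:det}
For every problem in $\cE(M,L,D)$, Algorithm~\ref{alg:det} makes $4NK$ calls and
\[
\Gap(\bar x)\le\frac{4LD^2}N+\frac{7M^2}{LK^2}.
\]
Hence, for $0<\eps\le\min\{LD^2,M^2/L\}$, it achieves $\Gap(\bar x)\le\eps$ with
$O(M\sqrt L\,D^2\eps^{-3/2})$ calls.
\end{thm}

\begin{proof}
Convexity and monotonicity give $f(z,\bar x)\le-\frac1N\sum_kf(y^k,z)$. Summing
\eqref{eq:step} proves the estimate. Now take $N=\lceil8LD^2/\eps\rceil$ and
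$K=\lceil4M/\sqrt{L\eps}\,\rceil$.
\end{proof}

\begin{rem}\label{rem:exact}
If both components of $\Split_K$ are replaced by $y^*$, then \eqref{eq:inner}
holds with $\beta=\delta=0$, and Algorithm~\ref{alg:det} becomes the method of
\cite{QMH}. The same proof then gives $\Gap(\bar x)\le2LD^2/N$ after $2N$
programs for the sum.
\end{rem}

In the class $\cV$ this argument fails, because $f$ need not be monotone. We can
still approximate an exact step of Tseng's method, but the errors may add up over
the iterations. The next algorithm gives them mean zero. We denote by $P_C$ the
projection onto $C$.

\begin{alg}[for the class $\cV$]\label{alg:rand}\mbox{}\\
\textbf{Initialization:} Take $x^0\in C$, $\lambda:=1/L$, an integer $N\ge1$, and
$K:=\lceil40M\sqrt N/(LD)\rceil$.\\
\textbf{Iteration} $k=0,\dots,N-1$: Let $Y_j$ denote the first component of
$\Split_{2^jK}(x^k,x^k)$, and let $X_j:=Y_j-\lambda(BY_j-Bx^k)$. Draw $J$ as in
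Lemma~\ref{lem:mlmc}, independently of the past, and compute
\[
\tilde y^k:=Y_0+\tfrac12 3^J(Y_J-Y_{J-1}),\quad
\tilde x^k:=X_0+\tfrac12 3^J(X_J-X_{J-1}),\quad
x^{k+1}:=P_C\tilde x^k .
\]
\textbf{Output:} $\bar x:=P_C\big(\frac1N\sum_{k<N}\tilde y^k\big)$.
\end{alg}

\begin{thm}\label{thm:rand}
For every problem in $\cV(M,L,D)$, Algorithm~\ref{alg:rand} makes at most
$N(8K+4)$ calls in expectation, and
\[
\E\gap(\bar x)\le\frac{2LD^2+MD}{N}.
\]
If $L\ge M/D$ and $0<\eps\le\min\{LD^2,M^2/L\}$, the complexity of $\cV(M,L,D)$
is therefore $O(M\sqrt L\,D^2\eps^{-3/2})$.
\end{thm}

\begin{proof}
One run of $2^JK$ inner steps yields $Y_0$, $Y_{J-1}$ and $Y_J$, and four values
of $B$ are needed. Since $\E\,2^J=4$, the bound on the calls follows.

Let $y^k$ minimize $\lambda f(x^k,\cdot)+\frac12\|\cdot-x^k\|^2$ over $C$, and put
$u^k:=y^k-\lambda(By^k-Bx^k)$. By \eqref{eq:mvi}, the optimality condition for
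$y^k$ reads $\lambda f'(y^k,z)\ge\langle x^k-u^k,z-y^k\rangle$ for all $z\in C$.
As $f'$ is monotone and $\|u^k-y^k\|\le\|x^k-y^k\|$, we get
\begin{equation}\label{eq:tseng}
2\lambda f'(z,y^k)\le2\langle x^k-u^k,y^k-z\rangle\le\|x^k-z\|^2-\|u^k-z\|^2 .
\end{equation}
By \eqref{eq:inner2}, $\|Y_j-y^k\|\le2^{-j}D/(8\sqrt N)$, and $\|X_j-u^k\|$ is at
most twice this bound. By Lemma~\ref{lem:mlmc}, the vectors $\tilde y^k-y^k$ and
$\zeta^k:=\tilde x^k-u^k$ are martingale differences with second moments at most
$D^2/(4N)$ and $D^2/N$, respectively.

We have
$\|x^{k+1}-z\|^2\le\|u^k-z\|^2+2\langle\zeta^k,u^k-z\rangle+\|\zeta^k\|^2$.
Summing \eqref{eq:tseng}, we obtain for $y^\circ:=\frac1N\sum_ky^k$
\[
2\lambda N\gap(y^\circ)\le D^2+2\sum_k\langle\zeta^k,u^k-x^0\rangle
+2D\Big\|\sum_k\zeta^k\Big\|+\sum_k\|\zeta^k\|^2 .
\]
The first sum has mean zero, so the right side has mean at most $4D^2$. Also
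$\E\|\bar x-y^\circ\|\le D/(2N)$, and $\gap$ is $2M$-Lipschitz on $C$. This proves
the estimate.

For the last claim take $N=\lceil12LD^2/\eps\rceil$, so that
$\E\gap(\bar x)\le\eps/4$, and abort the run if it needs more than $4N(8K+4)$
calls. By Markov's inequality, each of the two ways to fail has probability at
most $1/4$.
\end{proof}

\subsection{The lower bound}

We first explain the idea. A hidden path in a tree singles out coordinates
$1=t_0\ge t_1\ge\dots\ge t_{Nm}\ge0$ of $y$, and likewise $s_j$ of $x$. The first
hard bifunction is close to
\[
-\sum_{b=1}^N(s_{(b-1)m}-s_{bm})(t_{bm}-s_{bm}),
\]
a monotone chain with $N$ links. We write $t_{(b-1)m}-t_{bm}$ as a sum of $m$
differences $t_j-t_{j+1}$ and give these alternately to the two components. A call
then reveals at most two new vertices of the path. The coefficients
$s_{(b-1)m}-s_{bm}$ are nonnegative with sum at most $1$, so the Lipschitz
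constants of the components do not grow with $N$.

\medskip
{\it The feasible set.} Fix an integer $N\ge1$, an even integer $m\ge2$ and an
integer $d\ge1$. Put
\[
n:=Nm,\qquad \mu_0:=\frac1{1000N},\qquad h_j:=1-\frac j{2n}.
\]
The coordinates of $\HH$ are indexed by the words $\omega$ over $\{1,\dots,d\}$ of
length $1\le|\omega|\le n$. The inner product is
$\sum_\omega\gamma_{|\omega|}x_\omega y_\omega$, where $\gamma_j=1$ if $m$ divides
$j$ and $\gamma_j=1/m$ otherwise. With the convention $x_\emptyset=1$, let
\[
C:=\Big\{x\ge0:\ \sum_{a=1}^dx_{\omega a}\le
\frac{h_{|\omega|+1}}{h_{|\omega|}}\,x_\omega
\ \text{ for } 0\le|\omega|<n\Big\}.
\]
For $x\in C$ we have $\sum_{|\omega|=j}x_\omega\le h_j\le1$, so $\|x\|^2\le2N$.
Since the coordinates are nonnegative, $C$ has diameter at most $2\sqrt N$.

Fix a word $\sigma$, and let $\sigma|j$ be its prefix of length $j$. Words of
length $n$ are called \emph{leaves}. The \emph{profile} of $y$ is
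$t=(t_0,\dots,t_n)$, where $t_0=1$, $t_j=y_{\sigma|j}$ for $1\le j\le|\sigma|$,
and $t_j=0$ for $j>|\sigma|$. We always write $s$ for the profile of $x$. For a
direction $u\in\HH$ we define $v$ in the same way, except that $v_0=0$. The
Euclidean norm of profiles is $|\cdot|$. For $y\in C$,
\begin{equation}\label{eq:profile}
0\le t_j\le h_j,\qquad t_j-t_{j+1}\ge t_j/(2n).
\end{equation}

In sums over $b=1,\dots,N$ we abbreviate $p:=(b-1)m$, and we put
\[
I_b^i:=\{j:\ p\le j<bm,\ j\equiv i \ (\mathrm{mod}\ 2)\}.
\]
Since $m(m-1)+2\le m^2$, the choice of weights gives
\begin{equation}\label{eq:block}
\sum_{j=p}^{bm}|v_j|\le m\|u\|,\qquad \sum_bv_{bm}^2\le\|u\|^2 .
\end{equation}

\medskip
{\it Flattening near zero.} Fix a convex $C^\infty$ function $\tau$ with
$\tau(\xi)=0$ for $\xi\le1$ and $\tau(\xi)=\xi-2$ for $\xi\ge3$. Put
$\tau_\alpha(\xi):=\alpha\tau(\xi/\alpha)$. Then $0\le\tau_\alpha'\le1$, and
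$0\le\xi-\tau_\alpha(\xi)\le2\alpha$ for $\xi\ge0$.

Let $\eta>0$ be small. Until the end of Proposition~\ref{prop:valid}, the
constants in $O(\cdot)$ and the required smallness of $\eta$ depend only on $N$,
$m$ and $\tau$. In particular, they do not depend on $d$. Define
\[
\hat t_j:=\begin{cases}\tau_{\eta^{10}}(t_j),& j\text{ even},\\
\tau_{\eta^9}(t_j),& j\text{ odd},\end{cases}
\qquad q_j(t):=\tau_{\eta^{10}}(t_j-t_{j+1}),\qquad
a_b(t):=\hat t_p-\hat t_{bm}.
\]
On $C$ we have $a_b\ge0$, $\sum_ba_b\le1$ and $\sum_jq_j\le1$. Put
\[
|v|_t^2:=\sum_{j:\ t_j\le6n\eta^9}v_j^2 .
\]

Let $\ell$ be one of the functions $q_j$ or $t_j$. Put
$\hat\ell:=\hat t_j-\hat t_{j+1}$ in the first case and $\hat\ell:=\hat t_j$ in the
second, and let $e:=\ell-\hat\ell$. Let $c$ be a function of the form $\hat t_{j'}$
or $\hat t_{j'}-\hat t_{j''}$. With $\chi(\xi):=\eta^8\sin(\xi/\eta^8)$, define
\[
(c\star\ell)(s,t):=c(s)\ell(t)+\chi\big(c(t)-c(s)\big)\,e(t).
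\]
We call the second summand the \emph{correction}. For odd $j$, we define
$\hat t_j\diamond t_{j+1}$ in the same way as $\hat t_j\star t_{j+1}$, but with the
correction multiplied by $\tau'(s_j/\eta^{10})\in[0,1]$. The corrections turn the
errors caused by flattening into differences $\Theta(y)-\Theta(x)$, which affect
neither monotonicity nor (A2).

\begin{lem}\label{lem:corr}
For $x,y\in C$,
\begin{equation}\label{eq:e}
e(t)=O(\eta^9),\qquad \nabla e(t)\cdot v=O(|v|_t),\qquad
\nabla^2e(t)(v,v)=O(\eta^{-10}|v|_t^2).
\end{equation}
Every correction $W$, of either kind, satisfies
\begin{gather}
W(s,t)=\big(c(t)-c(s)\big)e(t)+O(\eta|t-s|^2),\label{eq:W0}\\
\nabla_tW=O(\eta),\qquad
\nabla^2_tW(v,v)=O\big(\eta|v|^2+\eta^{-2}|v|_t^2\big).\label{eq:W2}
\end{gather}
\end{lem}

\begin{proof}
The function $e$ is $O(\eta^9)$, its first derivatives are $O(1)$, and its second
derivatives are $O(\eta^{-10})$. Suppose that $t_j>6n\eta^9$. By
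\eqref{eq:profile}, $t_j$ and the adjacent differences $t_{j-1}-t_j$ and
$t_j-t_{j+1}$ exceed $3\eta^9$. Hence $\partial e/\partial t_j$ vanishes near $t$.
This proves \eqref{eq:e}. Similarly, $\nabla c=O(1)$ and
$\nabla^2c(v,v)=O(\eta^{-10}|v|_t^2)$.

We have $|\chi|\le\eta^8$, $|\chi'|\le1$ and $|\chi''|\le\eta^{-8}$. So
$\nabla_tW=O(\eta^8)$. The four terms of the Hessian,
\[
\chi''e\,(\nabla c\cdot v)^2,\qquad \chi'e\,\nabla^2c(v,v),\qquad
2\chi'(\nabla c\cdot v)(\nabla e\cdot v),\qquad \chi\,\nabla^2e(v,v),
\]
are $O(\eta|v|^2)$, $O(\eta^{-1}|v|_t^2)$, $O(|v||v|_t)$ and
$O(\eta^{-2}|v|_t^2)$, respectively. This gives \eqref{eq:W2}, also for
$\diamond$, whose extra factor does not depend on $t$.

For $\star$, \eqref{eq:W0} follows from $|\chi(\xi)-\xi|\le\eta^{-8}\xi^2$. For
$\diamond$, only the case $s_j<3\eta^{10}$ is new. In that case $\tau_{\eta^9}$ and
its derivative vanish at $s_j$, so $\hat t_j-\hat s_j=O(\eta^{-9}|t-s|^2)$. Since
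$j+1$ is even, $e=O(\eta^{10})$. Thus $W$ and $(c(t)-c(s))e(t)$ are both
$O(\eta|t-s|^2)$.
\end{proof}

To restore convexity we add a function that does not depend on $\sigma$. Let
$\psi\in C^\infty(\R)$ satisfy $\psi(0)=\psi'(0)=0$ and $0\le\psi''\le1$, with
$\psi''=1$ on $(-\infty,6n\eta^9]$ and $\psi''=0$ on $[7n\eta^9,\infty)$. Put
\[
\Psi(y):=\frac{\mu_0}2\|y\|^2+\eta^{-3}\sum_\omega\psi(y_\omega).
\]
On $C$ we have $\psi'(y_\omega)^2\le7n\eta^9y_\omega$ and
$\sum_\omega y_\omega\le n$. Therefore
\begin{equation}\label{eq:Psi}
\nabla^2\Psi(y)(u,u)\ge\mu_0\|u\|^2+\eta^{-3}|v|_t^2,\qquad
\|\nabla\Psi(y)-\mu_0y\|^2\le7mn^2\eta^3 .
\end{equation}

\medskip
{\it The two families.} Put
\begin{align*}
V&:=\sum_b\sum_{j\in I_b^1}\Big[(\hat t_{bm}-\hat t_{j+1})\star t_j
 -\hat t_{bm}\star t_{j+1}+\hat t_j\diamond t_{j+1}
 -(\hat t_j-\hat t_{j+1})\star t_p\Big],\\
U_1&:=\sum_b\sum_{j\in I_b^1}a_b\star q_j+V,\qquad
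U_2:=\sum_b\Big[\sum_{j\in I_b^2}a_b\star q_j-a_b\star t_p\Big]-V .
\end{align*}
The term $V$ cancels in the sum. Its purpose is to make each component monotone.
The \emph{first family} is
\[
f_i^\sigma(x,y):=U_i(s,t)-U_i(s,s)+\Psi(y)-\Psi(x)+\mu_0\langle x,y-x\rangle
\qquad(i=1,2).
\]
The \emph{second family}, also denoted by $f_i^\sigma$, has the form
\eqref{eq:mvi} with
\[
\varphi_i(y):=\sum_bQ_{b,i}(t)^2+\Psi(y),\qquad
Q_{b,i}:=\sum_{j\in I_b^i}q_j,\qquad
\langle Bx,u\rangle:=-\sum_ba_b(s)v_p .
\]
All these functions are of class $C^\infty$ on the whole space.

\begin{prop}\label{prop:valid}
Let $\eta$ be sufficiently small and let $\sigma$ be a leaf. The problem of the
first family belongs to $\cE(3m,3,2\sqrt N)$, and both of its components are
$\frac{\mu_0}2$-strongly monotone. The problem of the second family belongs to
$\cV(3m,3,2\sqrt N)$. In both cases,
\begin{equation}\label{eq:gaplow}
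x\in C \text{ and } x_\sigma\le\tfrac18\quad\Longrightarrow\quad
\gap(x)>\tfrac1{50}.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: assumption {\rm(A1)}.} Without its corrections, $U_i(s,\cdot)$ is the
sum of the convex function $\sum_ba_b(s)Q_{b,i}$ and an affine function. By
\eqref{eq:W2} and \eqref{eq:Psi}, the Hessian of $\Psi$ dominates the Hessians of
all corrections together. So $f_i^\sigma(x,\cdot)$ is convex on $C$ in the first
family. In the second family convexity holds because $Q_{b,i}$ is convex and
nonnegative.

By \eqref{eq:block}, each $Q_{b,i}$ is $m$-Lipschitz as a function of $y$, and so
is $\sum_ba_b(s)Q_{b,i}$. The function $\sum_ba_b(s)t_p$ is $1$-Lipschitz. In the
$b$-th summand of $V$, without corrections, the coefficients of $t_j$, $t_{j+1}$
and $t_p$ are
\[
\hat s_{bm}-\hat s_{j+1},\qquad \hat s_j-\hat s_{bm},\qquad
-\sum_{j\in I_b^1}(\hat s_j-\hat s_{j+1}).
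\]
Since $s$ is nonincreasing, each has modulus at most $a_b(s)+O(\eta)$. By
\eqref{eq:block} and \eqref{eq:W2}, $V$ is $(m+O(\eta))$-Lipschitz in $y$ on $C$.
In the second family, $\sum_bQ_{b,i}^2$ is $2m$-Lipschitz on $C$, because
$\sum_bQ_{b,i}\le1$. In both families, therefore,
\[
\|\nabla_yf_i^\sigma(x,y)\|\le2m+1+2\mu_0\sqrt{2N}+O(\eta)\le3m .
\]

\emph{Step 2: the first family.} By \eqref{eq:W0}, each product $c\star\ell$ or
$c\diamond\ell$ equals $c(s)\hat\ell(t)+c(t)e(t)+O(\eta|t-s|^2)$. Collecting terms,
we find
\begin{equation}\label{eq:rep}
f_i^\sigma(x,y)=G_i(x,y)+\Theta_i(y)-\Theta_i(x)+\mu_0\langle x,y-x\rangle
+O(\eta\|x-y\|^2).
\end{equation}
Here $\Theta_i-\Psi$ is a signed sum of products $ce$, and
\begin{align*}
G_1(x,y)&=\sum_b\sum_{j\in I_b^1}\Big[\hat s_p(\hat t_j-\hat t_{j+1})
-\hat t_p(\hat s_j-\hat s_{j+1})+\hat s_j\hat t_{j+1}-\hat t_j\hat s_{j+1}\Big],\\
G(x,y)&:=G_1(x,y)+G_2(x,y)=-\sum_ba_b(s)(\hat t_{bm}-\hat s_{bm}).
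\end{align*}
The bifunction $G_1$ is antisymmetric. Put $\delta_b:=\hat t_{bm}-\hat s_{bm}$, so
that $\delta_0=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chain}
G(x,y)+G(y,x)=-\sum_b(\delta_b-\delta_{b-1})\delta_b\le0 .
\end{equation}
So $G_1$ and $G_2$ are monotone, and \eqref{eq:rep} shows that both components are
$\frac{\mu_0}2$-strongly monotone.

If $z\in C$ has profile $r$, the second inequality in \eqref{eq:block} gives
\[
G(x,z)-G(x,y)-G(y,z)=\sum_b\big(a_b(t)-a_b(s)\big)(\hat r_{bm}-\hat t_{bm})
\le2\|x-y\|\,\|y-z\| .
\]
By \eqref{eq:rep}, the sum satisfies (A2) with constant $1+\mu_0+O(\eta)\le3$.

\emph{Step 3: the second family.} By \eqref{eq:block}, $B$ is $2$-Lipschitz. Put
$A:=\nabla\varphi_1+\nabla\varphi_2+B$. Since $Q_{b,i}$ is convex and nonnegative,
\[
\nabla^2\big(Q_{b,1}^2+Q_{b,2}^2\big)(v,v)
\ge2\sum_{i=1}^2(\nabla Q_{b,i}\cdot v)^2
\ge\big(\nabla(Q_{b,1}+Q_{b,2})\cdot v\big)^2 .
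\]
By \eqref{eq:e}, both $\nabla(Q_{b,1}+Q_{b,2})\cdot v$ and $\nabla a_b\cdot v$
equal $v_p-v_{bm}+O(|v|_t)$. Hence the derivative of $A$ at $y\in C$ satisfies
\[
\langle A'(y)u,u\rangle\ge\sum_b\big[(v_p-v_{bm})^2-(v_p-v_{bm})v_p\big]
-O(|v||v|_t)+2\nabla^2\Psi(y)(u,u).
\]
The sum equals $\sum_b(v_{bm}-v_p)v_{bm}$, which is nonnegative as in
\eqref{eq:chain}. By \eqref{eq:Psi}, the last term dominates the error term. So
$A$ is monotone on $C$, and so is $f'(x,y)=\langle Ax,y-x\rangle$.

\emph{Step 4: the gap.} Let $y$ vanish off the path to $\sigma$. Let its profile be
$t_j=h_j$ for $j\le n-m$, and let it then decrease linearly to $t_n=\frac14$. Since
$t_j\le h_j$ and $t_j-t_{j+1}\ge\frac1{2n}$, we have $y\in C$. At this point
$|v|_t=0$ for all $v$, so $\nabla e(t)=0$ for every $e$. Also
$Q_{b,1}(t)=Q_{b,2}(t)=\frac12a_b(t)+O(\eta)$, because $m$ is even and the
differences $t_j-t_{j+1}$ are constant for $p\le j<bm$.

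Differentiating \eqref{eq:rep} for the first family, and the definitions for the
second, we obtain
\[
f'(y,x)=\sum_ba_b(t)(t_{bm}-s_{bm})+\nu\mu_0\langle y,x-y\rangle+O(\eta),
\]
with $\nu=4$ and $\nu=2$, respectively. The terms with $b<N$ are nonnegative by
\eqref{eq:profile}. If $s_n=x_\sigma\le\frac18$, the term with $b=N$ is at least
$\frac14\cdot\frac18$. Finally, $\langle y,x-y\rangle\ge-2N$. Therefore
\[
\gap(x)\ge\tfrac1{32}-\tfrac8{1000}-O(\eta)>\tfrac1{50}.\qedhere
\]
\end{proof}

We now fix such an $\eta$ with $\eta^{10}\le1/40$, and then choose
$d\ge10n\eta^{-10}$.

\begin{prop}\label{prop:local}
Let $\sigma$ be a leaf, $1\le k<n$ and $k\not\equiv i\pmod2$. Suppose that
$x,y\in C$ satisfy $x_{\sigma|k}<\eta^{10}$ and $y_{\sigma|(k+1)}<\eta^{10}$. Then,
in either family, $f_i^\sigma$ and $f_i^{\sigma|k}$ coincide near $(x,y)$. In the
second family the two mappings $B$ also coincide near $x$, and the condition on
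$x$ can be weakened to $x_{\sigma|(k+1)}<\eta^{10}$.
\end{prop}

\begin{proof}
We show that, near $(x,y)$, nothing changes when $s_j$ and $t_j$ are replaced by
$0$ for all $j>k$. For such $j$, the numbers $s_j$, $t_j$, $s_j-s_{j+1}$ and
$t_j-t_{j+1}$ stay below $\eta^{10}$ in a neighborhood of $(x,y)$. So $\hat s_j$,
$\hat t_j$, $q_j(s)$ and $q_j(t)$ vanish both before and after the replacement. By
parity, $q_k$ does not occur in the $i$-th component.

It remains to consider the terms containing an unflattened coordinate $t_j$ with
$j>k$. In each product $c\star t_j$ that we used, $c$ involves only indices
$\ge j$. Hence $c(s)=c(t)=0$, and the product vanishes. A product
$\hat t_{j-1}\diamond t_j$ vanishes because $s_{j-1}<\eta^{10}$. Only here is the
bound on $x_{\sigma|k}$ needed, rather than on $x_{\sigma|(k+1)}$. The same
arguments apply to $U_i(s,s)$. In the second family, $a_b(s)=0$ whenever $p>k$,
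which settles the term containing $B$.
\end{proof}

\begin{prop}\label{prop:progress}
Consider either family and a splitting algorithm that makes at most $n/4$ calls.
There is a leaf $\sigma$ for which the output $\bar x$ satisfies, with probability
at least $9/10$,
\begin{equation}\label{eq:out}
\bar x_{\sigma|j}<\eta^{10}\qquad\text{for all } j>n/2 .
\end{equation}
\end{prop}

\begin{proof}
Let $\sigma$ be a uniformly random leaf. By averaging, it suffices to prove the
probability bound for a deterministic algorithm.

We define a simulated run. If the $l$-th call is $(i,x,R)$, choose
$k\in\{2l-1,2l\}$ with $k\not\equiv i\pmod 2$. Answer with a minimizer $y$ of
$f_i^{\sigma|k}(x,\cdot)+R$ over the compact set $C$, chosen by a fixed rule, and
with the local information for $\sigma|k$. On sequences of answers that come from
no problem of the family, extend the algorithm in any way that respects the bound
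on the calls.

In this run, the $l$-th call and the index $k$ are determined by $\sigma|(2l-2)$.
The answer $y$ is determined by $\sigma|k$, and the output by $\sigma|(n/2)$. A
point of $C$ has at most $\eta^{-10}$ coordinates of size at least $\eta^{10}$ on
each level of the tree. Since the letters of $\sigma$ are independent and uniform,
each of the events
\[
x_{\sigma|(2l-1)}\ge\eta^{10},\qquad y_{\sigma|(k+1)}\ge\eta^{10},\qquad
\bar x_{\sigma|(n/2+1)}\ge\eta^{10}
\]
has probability at most $\eta^{-10}/d$. There are at most $n/2+1\le n$ such events,
so with probability at least $9/10$ none occurs.

In that case Proposition~\ref{prop:local} applies to every call. The simulated
answer $y$ is then a local minimizer of the strongly convex function
$f_i^\sigma(x,\cdot)+R$, hence its unique minimizer. The local information is also
the true one. By induction on $l$, the simulated run is the true run. Since
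profiles are nonincreasing, \eqref{eq:out} follows.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. Let $M,L,D>0$
and $0<\eps\le\min\{LD^2,M^2/L\}/600$. Let a splitting algorithm, possibly
randomized, make at most
\[
c_0\,M\sqrt L\,D^2\,\eps^{-3/2}
\]
calls. Then each of the classes $\cE(M,L,D)$ and $\cV(M,L,D)$ contains a problem
with $C^\infty$ data on a finite-dimensional polytope for which the output has
$\gap>\eps$ with probability at least $9/10$. In the class $\cE$, both components
can be taken monotone.

Consequently, for these $\eps$, the complexity of $\cE(M,L,D)$ is
$\Theta(M\sqrt L\,D^2\eps^{-3/2})$. The same is true of $\cV(M,L,D)$ when
$L\ge M/D$.
\end{thm}

\begin{proof}
For $r>0$, replace $C$ by $rC$ and $f_i^\sigma(x,y)$ by
$\frac13Lr^2f_i^\sigma(x/r,y/r)$. The constants $(3m,3,2\sqrt N)$ become
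\begin{equation}\label{eq:scale}
\big(mLr,\ L,\ 2r\sqrt N\big),
\end{equation}
and the bound $1/50$ in \eqref{eq:gaplow} becomes $Lr^2/150$. Choose
\[
r:=\sqrt{\frac{150\eps}L},\qquad
N:=\Big\lfloor\frac{LD^2}{600\eps}\Big\rfloor\ge1,\qquad
m:=2\Big\lfloor\frac M{\sqrt{600L\eps}}\Big\rfloor\ge2 .
\]
Then $mLr\le M$, $2r\sqrt N\le D$ and $Lr^2/150=\eps$. Also
$Nm/4\ge c_0M\sqrt L\,D^2\eps^{-3/2}$ with $c_0=10^{-6}$. The lower bound follows
from Propositions~\ref{prop:valid} and~\ref{prop:progress}.
Theorems~\ref{thm:det} and~\ref{thm:rand} supply the matching upper bounds.
\end{proof}

\begin{rem}
For the class $\cV$, the lower bound persists if a call may also return the
resolvent of $\partial(\varphi_2+\iota_C)+B$ with any stepsize less than $1/L$. This
resolvent is single-valued for $\sigma$ and for its prefixes, by the contraction
principle. The proof of Proposition~\ref{prop:progress} then applies with $x=y$,
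thanks to the last sentence of Proposition~\ref{prop:local}. So methods of
Douglas--Rachford type with such stepsizes are covered too.
\end{rem}

\section{Applications}\label{sec:appl}

{\it 1. Strongly pseudo-monotone problems.} This is the monotonicity assumption of
\cite{AH}. Under it we can determine the cost of approximating the solution itself,
up to an additive logarithmic term.

\begin{cor}
{\rm(i)} Assume {\rm(A1)} and {\rm(A2)}. Let $f$ be $\mu$-strongly pseudo-monotone
with $\mu\le L$, let $x^*$ solve $(EP)$, and let $0<\eps\le D/2$. A deterministic
splitting algorithm finds $x$ with $\|x-x^*\|\le\eps$ using
\[
O\Big(\frac L\mu\log\frac D\eps+\frac{M\sqrt L}{\mu^{3/2}\eps}\Big)
\quad\text{calls}.
\]

{\rm(ii)} Let $L\ge3000\mu$ and $0<\eps\le\min\{D/30,\,M/(2400\sqrt{L\mu})\}$. A
splitting algorithm that finds such a point with probability at least $1/2$, for
all $\mu$-strongly monotone problems in $\cE(M,L,D)$, needs
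$\Omega(M\sqrt L\,\mu^{-3/2}\eps^{-1})$ calls.
\end{cor}

\begin{proof}
(i) Run Algorithm~\ref{alg:det} with $K=K_k$ depending on $k$, and put
$\theta:=\lambda\mu/2=\mu/(8L)$. For $z=x^*$, the left side of \eqref{eq:step} is at
least
\[
\lambda\mu\|y^k-x^*\|^2+\tfrac14\|x^k-y^k\|^2\ge\theta\|x^k-x^*\|^2 .
\]
Hence $\|x^{k+1}-x^*\|^2\le(1-\theta)\|x^k-x^*\|^2+56\lambda^2M^2/K_k^2$. Take
$r_k:=D(1-\theta/4)^k$ and $K_k:=\lceil11\lambda M/(\sqrt\theta\,r_k)\rceil$. By
induction, $\|x^k-x^*\|\le r_k$. There are $O(\theta^{-1}\log(D/\eps))$ indices with
$r_k>\eps$, and the sum of $1/r_k$ over them is at most $4/(\theta\eps)$. Summing
$4K_k$ gives the bound.

(ii) Use the first family, scaled as in \eqref{eq:scale}, with
\[
N:=\Big\lfloor\frac L{3000\mu}\Big\rfloor\ge1,\qquad r:=\frac{15\eps}{\sqrt N},\qquad
m:=2\Big\lfloor\frac M{2Lr}\Big\rfloor\ge2 .
\]
These problems lie in $\cE(M,L,D)$ and are strongly monotone with modulus
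$L\mu_0/3\ge\mu$. Each has a solution $x^*$ by continuity and compactness. Before
scaling, \eqref{eq:gaplow} gives $x^*_{\sigma|j}\ge x^*_\sigma>\frac18$ for all $j$.
If \eqref{eq:out} holds, then $\bar x$ and $x^*$ differ by at least $\frac1{10}$ in
at least $N/2$ coordinates of weight $1$. After scaling,
$\|\bar x-x^*\|>r\sqrt N/15=\eps$. By Proposition~\ref{prop:progress}, more than
$Nm/4$ calls are needed, and this number has the stated order.
\end{proof}

\medskip
{\it 2. Assumptions on each component.} Suppose that (A1) holds and that $f_1$ and
$f_2$ are both monotone and both satisfy (A2). The familiar product-space
reformulation then avoids the loss. On $C\times C\times\{u:\|u\|\le D\}$, put
\[
F\big((x_1,x_2,u),(y_1,y_2,v)\big):=f_1(x_1,y_1)+f_2(x_2,y_2)
+\frac MD\big(\langle u,y_1-y_2\rangle-\langle v,x_1-x_2\rangle\big).
\]
This bifunction is monotone and satisfies (A2) with constant $L+M/D$. A proximal
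program for $F$ separates into two calls and a projection onto a ball. By
Remark~\ref{rem:exact}, $O(1+(LD^2+MD)/\eps)$ calls give a point
$(\bar x_1,\bar x_2,\bar u)$ whose $\Gap$ for $F$ is at most $\eps$. Testing with the
points $(z,z,v)$ yields
\[
f(z,\bar x_1)\le f_1(z,\bar x_1)+f_2(z,\bar x_2)+M\|\bar x_1-\bar x_2\|\le\eps
\qquad(z\in C).
\]
Theorem~\ref{thm:low} shows that this order is lost if (A2) is required only of the
sum. It is also lost if monotonicity is required only of the whole operator.

\medskip
{\it 3. Fixed point constraints.} The problem of \cite{ML} asks for a solution of
$(EP)$ that is fixed by a nonexpansive mapping $T:C\to C$. Our lower bound applies
to it, since $T$ may be the identity.

For an upper bound, assume (A1) and (A2), let $f$ be pseudo-monotone, and let $x^*$
be a common solution. Paramonotonicity is not needed. Starting from $u^0\in C$, put
$x^k:=\frac12(u^k+Tu^k)$, and let $u^{k+1}$ be the result of one iteration of
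Algorithm~\ref{alg:det} from $x^k$. Nonexpansiveness gives
\[
\|x^k-x^*\|^2\le\|u^k-x^*\|^2-\tfrac14\|u^k-Tu^k\|^2,\qquad
\|x^k-Tx^k\|\le\|u^k-Tu^k\| .
\]
Combine this with \eqref{eq:step} for $z=x^*$, use $f(y^k,x^*)\le0$, and sum. For
some $k<N$ we get
\[
\tfrac18\|x^k-Tx^k\|^2+\tfrac14\|x^k-y^k\|^2\le
\frac{D^2}N+\frac{28\lambda^2M^2}{K^2}.
\]
Let $S(x)$ minimize $\lambda f(x,\cdot)+\frac12\|\cdot-x\|^2$ over $C$. The fixed
points of $S$ are the solutions of $(EP)$. By \eqref{eq:inner2}, both residuals
$\|x^k-Tx^k\|$ and $\|x^k-S(x^k)\|$ are $O(D/\sqrt N+M/(LK))$. We do not claim that
this last estimate is optimal.

\section{Conclusion}

For monotone Lipschitz-type equilibrium problems whose two components are convex
and Lipschitz in the second variable, splitting has dimension-free complexity
$\Theta(M\sqrt L\,D^2\eps^{-3/2})$ for small $\eps$. So solving programs for the
components is strictly better than taking subgradient steps at the rate
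$\eps^{-2}$, and strictly worse than solving programs for the sum. For $L\ge M/D$,
the same order governs randomized algorithms for mixed variational inequalities in
which only the whole operator is monotone.

Three questions are not settled here. Our hard problems live on special polytopes
of very large dimension, and we do not know the complexity when $C$ is a ball. We do
not know whether a deterministic algorithm can match Theorem~\ref{thm:rand}.
Finally, Theorem~\ref{thm:low} does not cover the smaller class in which the
bifunction $f$ is monotone and each component satisfies (A2).

\end{document}
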